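\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cmcf}[2]{\mathcal{C}^{\mathrm{mcf}}_{#1,#2}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\blank}{\square}
\newcommand{\eps}{\varepsilon}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\N}{\mathbb{N}}
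\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\zt}[1]{\vec z^{\,#1}}

\title{The Existence of Finite Observations for Tuple Substitutability:\\
A Myhill--Nerode Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite observation is a homomorphism into a finite monoid that tells a
distributional learner when two tuples seen in the same sentence context may be
merged.  Such observations are known to make multiple context-free languages
learnable from positive data.  We determine which languages have them at every
arity.

The \emph{local index} of a language at arity \(d\) is the supremum, over
contexts with \(d\) holes, of the number of distribution classes of tuples that
the context accepts.  We prove that all local indices of a language are finite
if and only if a single finite monoid makes it tuple-substitutable at all
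arities.  Thus arbitrary finite side information, chosen separately for each
arity, can be replaced by one compositional observation, and the intrinsic
observation size of every language is eventually constant in the arity.  The
theorem assumes no grammar and produces one: every such language is accepted by
a deterministic Parikh automaton and is multiple context-free.

If the local index at arity two is \(m\), it suffices to check arity
\(|\Sigma|^m\), and an arity exponential in \(m\) is necessary.  For
context-free languages arity two suffices, whereas no constant arity suffices
at fan-out two.  We also obtain a decision procedure for deterministic Parikh
automata, and a learner that needs only bounds on the local index.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A learner in Gold's model of identification from positive data is never told
that it has generalized too far \cite{Gold1967,Angluin1980}.  Distributional
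learners therefore rely on a promise that their generalizations are safe.  For
Clark and Eyraud, the promise is that two strings with one context in common
have all their contexts in common \cite{ClarkEyraud2007}.  Yoshinaka extended
this to tuples of strings and to multiple context-free languages (MCFLs)
\cite{Yoshinaka2011}.  Kuriyama weakened the promise by means of a \emph{finite
observation}, a homomorphism \(h\colon\Sigma^*\to M\) into a finite monoid
\cite{KuriyamaValue}.  His condition applies only to tuples with equal
componentwise \(h\)-values.  He showed that the MCFLs of fan-out \(f\) that
satisfy it up to arity \(f\) are learnable once \(h\) is given, and he introduced
the least size \(\obs_f(L)\) of an observation that works for \(L\) up to
arity \(f\).

That theory takes the observation as given.  We ask where it comes from:
\emph{which property of a language's own distributions makes a finite
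observation exist, and is anything lost by insisting that the side information
be a monoid homomorphism?}

There is an obvious necessary condition.  If finitely many labels suffice to
separate the inequivalent tuples that share a context, then no context accepts
more than a fixed number of inequivalent tuples.  Write \(\ind_d(L)\) for the
best such bound at arity \(d\).  Finiteness of \(\ind_d(L)\) is a local version
of the Myhill--Nerode condition.  It allows infinitely many classes altogether,
and it mentions no monoid, automaton or grammar.  We show that this condition,
imposed at all arities, is also sufficient.

\paragraph{Main results: from local index to finite observation.}
Call \(L\) \emph{observable} if one finite observation works for \(L\) at every
arity.  The results fall into three groups.

\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Characterization.}
An arbitrary language \(L\subseteq\Sigma^*\) is observable if and only if
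\(\ind_d(L)<\infty\) for every \(d\) (Theorem~\ref{thm:main}).  Hence, if merges
can be made safe at each arity by some finite colouring of the tuples, however
irregular, then a single finite monoid makes them safe at all arities.  In
particular, the sequence \(\obs_1(L)\le\obs_2(L)\le\cdots\) cannot tend to
infinity through finite values (Corollary~\ref{cor:stabilization}).

\item \textbf{The deciding arity.}
If \(\ind_2(L)\le m\), then finiteness at the one further arity \(|\Sigma|^m\)
implies observability.  If \(L\) is context-free, then \(\ind_2(L)<\infty\) is
already enough (Theorem~\ref{thm:cfl}).  Table~\ref{tab:arity} lists these
bounds with the obstructions proved in Section~\ref{sec:obstructions}.

\item \textbf{Grammars, decision and learning.}
Every observable language is a deterministic Parikh language and an MCFL.  For
\(f\) large in terms of \(h\), the grammar hypothesis in Kuriyama's learning
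theorem is therefore redundant (Corollary~\ref{cor:grammar}).  Observability is
decidable for deterministic Parikh automata (Corollary~\ref{cor:decidable}).
Numerical bounds on the local index suffice for identification from positive
data, although they put no bound on observation size
(Corollary~\ref{cor:learning}).
\end{enumerate}

\begin{table}[t]
\centering
\small
\caption{The arity at which observability is decided, given \(\ind_2(L)\le m\).}
\label{tab:arity}
\begin{tabular}{lll}
\hline
Languages & Sufficient arity & Obstruction \\
\hline
arbitrary & \(|\Sigma|^m\) & \(2^{\Omega(m)}\) is needed over four letters
  (Theorem~\ref{thm:exponential}) \\
fan-out two & \(|\Sigma|^m\) & no absolute constant suffices
  (Theorem~\ref{thm:fanout-two}) \\
context-free & \(2\) & arity one does not suffice
  (Theorem~\ref{thm:fanout-two}) \\
\hline
\end{tabular}
\end{table}

The proof has two parts.  Finite local index at arity two allows a piece of any
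sufficiently long factor to be moved from one occurrence of that factor to
another.  This reduces words, tuples and contexts to finitely many shapes with
integer parameters.  The problem then becomes one of cancellation in a finitely
generated commutative monoid, and a second use of the local index supplies the
cancellation.

\paragraph{Relation to earlier work on finite observation.}
The closest work is Kuriyama's later study of how observation size depends on
arity \cite{KuriyamaCompression}.  It notes that a finite observation yields a
finite colouring of the conflicts between tuples, and it proves stabilization
theorems for classes of regular languages.  For a regular language the
syntactic morphism is an observation at all arities, so existence is not at
issue.  Here the language is arbitrary and the finite monoid has to be built.
Section~\ref{sec:comparison} gives a fuller comparison and the sources of the
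techniques.

\section{Preliminaries and the Local Index}
\label{sec:prelim}

Throughout, \(\Sigma\) is a finite nonempty alphabet and
\(L\subseteq\Sigma^*\) is arbitrary unless stated otherwise.

\subsection{Contexts, distributions and observations}

We follow the conventions of \cite{KuriyamaValue}.

\begin{definition}[Templates and distributions]
A \emph{template of arity \(d\)} is a tuple \(T\) of words over
\(\Sigma\cup\{\blank_1,\ldots,\blank_d\}\) in which each hole \(\blank_i\) occurs
exactly once in total.  For \(\vec x\in(\Sigma^*)^d\), the tuple \(T[\vec x]\)
is obtained by putting \(x_i\) in hole \(\blank_i\).  A \emph{context} is a
template with one component, and it \emph{accepts} \(\vec x\) if the filled word
lies in \(L\).  The \emph{distribution} \(\D_L(\vec x)\) is the set of contexts
accepting \(\vec x\).  Two tuples of the same arity are \emph{equivalent},
written \(\vec x\approx\vec y\), if their distributions are equal.
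\end{definition}

Components may be empty, and holes may be adjacent.  At arity one, \(\approx\)
is the syntactic congruence.  A \emph{factor of \(L\)} is a factor of some word
of \(L\).

\begin{definition}[Finite observation]
Let \(h\colon\Sigma^*\to M\) be a homomorphism into a finite monoid.  The
\emph{\(h\)-type} of \(\vec x\) is \((h(x_1),\ldots,h(x_d))\).  The language
\(L\) is \emph{\((f,h)\)-tuple-substitutable} if any two tuples of arity at most
\(f\) that have the same \(h\)-type and a common accepting context are
equivalent.  The least \(|M|\) for which such an \(h\) exists is \(\obs_f(L)\),
with value \(\infty\) if there is none.  We call \(L\) \emph{observable} if some
one \(h\) makes it \((f,h)\)-tuple-substitutable for all \(f\).
\end{definition}

An \(f\)-MCFL is a multiple context-free language of fan-out at most \(f\)
\cite{SekiEtAl1991}.  The class learned in \cite{KuriyamaValue} is
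\(\Cmcf{f}{h}\), the class of \((f,h)\)-tuple-substitutable \(f\)-MCFLs.

\subsection{Guards and the local index}

\begin{definition}[Finite guard]
A \emph{finite guard of arity \(d\)} is any colouring of \((\Sigma^*)^d\) with
finitely many colours such that two tuples with the same colour and a common
accepting context are equivalent.
\end{definition}

A guard need not act componentwise, respect concatenation, or be computable.

\begin{definition}[Local index]
The \emph{local index of \(L\) at arity \(d\)} is
\[
  \ind_d(L):=\sup_E\,
  \bigl|\{\D_L(\vec x):\vec x\in(\Sigma^*)^d,\ E[\vec x]\in L\}\bigr|
  \ \in\ \N\cup\{\infty\},
\]
where \(E\) ranges over the contexts of arity \(d\).
\end{definition}

\begin{lemma}[Elementary rules]
\label{lem:rules}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If \(\vec x\approx\vec y\), then \(T[\vec x]\approx T[\vec y]\) for every
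template \(T\) of the same arity.
\item Inserting an empty component at the same position of two tuples does not
affect whether they are equivalent.
\item \(\ind_d(L)\le\ind_{d+1}(L)\).
\item A guard of arity \(d\) uses at least \(\ind_d(L)\) colours.  In
particular, \(\ind_d(L)\le\obs_d(L)^d\).
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting \(T\) into a context gives a context, which proves (i).  An empty
component can be inserted by a template, and it can be removed by the template
that concatenates it with a neighbour.  So (i) implies (ii).  If \(E\) accepts
\(\vec x\), then \(E\blank_{d+1}\) accepts \((\vec x,\eps)\), so (ii) implies
(iii).  For (iv), inequivalent tuples accepted by one context must have
different colours, and the \(h\)-type is a guard whenever \(L\) is
\((d,h)\)-tuple-substitutable.
\end{proof}

\subsection{Semilinear sets and commutative congruences}

A \emph{linear set} has the form \(Y=y+\N\pi_1+\cdots+\N\pi_l\) with
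\emph{base} \(y\in\N^r\) and \emph{periods} \(\pi_j\in\N^r\).  We write \(V_Y\)
for the rational span of its periods.  A \emph{semilinear} set is a finite union
of linear sets.  For a set \(J\) of coordinates, \(\N^J\), \(\Z^J\) and \(\Q^J\)
denote the vectors with support contained in \(J\).

For \(N\ge1\) and \(i,j\in\N\), put
\[
  i\equiv_N j
  \quad\Longleftrightarrow\quad
  i=j,\ \text{ or }\ i,j\ge N\text{ and }N\mid i-j.
\]
Applied coordinatewise, this is a congruence of finite index on \(\N^r\).  Its
classes are the \emph{\(N\)-cells}.  Replacing \(N\) by a multiple refines the
cells.

We use the following known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:redei}
Every congruence on \(\N^r\) is finitely generated, so there is no infinite
strictly ascending chain of congruences \cite{Redei1965}.  Every congruence
class is semilinear \cite{EilenbergSchutzenberger1969}.  See
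\cite{Hirshfeld1994} for elementary proofs.

\item\label{f:malcev}
Every finitely generated commutative monoid is residually finite, and the word
problem for finitely presented commutative monoids is uniformly decidable
\cite{Malcev1958}.  Consequently, given finitely many classes of a congruence on
\(\N^r\), there is an \(N\) such that no \(N\)-cell meets two of them.%
\footnote{Separate the classes by a homomorphism from the quotient to a finite
monoid \(F\), and take \(N=|F|!\).  Every \(N\)th power in \(F\) is idempotent,
so the induced map \(\N^r\to F\) is constant on \(N\)-cells.}

\item\label{f:stratified}
If \(a_1,\ldots,a_r\) are distinct letters and
\(\{a_1^{n_1}\cdots a_r^{n_r}:n\in X\}\) is context-free, then \(X\) is a finite
union of linear sets all of whose periods have at most two nonzero coordinates
\cite[Chapter~5]{Ginsburg1966}.

\item\label{f:mcfl}
For each \(f\), the \(f\)-MCFLs are closed under union, substitution and
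rational transductions \cite{SekiEtAl1991}.  The language \(O_k\) of words over
\(\{a_i,\bar a_i:1\le i\le k\}\) with equally many \(a_i\) and \(\bar a_i\) for
each \(i\) is a \(k\)-MCFL \cite{GebhardtEtAl2022}.
\end{enumerate}

\section{Examples}
\label{sec:examples}

The first example rereads two languages treated in \cite{KuriyamaValue}.  The
second shows that an observation cannot be obtained by counting colours.

\begin{example}[MIX and COPY]
Let \(\mathrm{MIX}\) consist of the words over \(\{a,b,c\}\) in which the three
letters occur equally often.  The distribution of a tuple depends only on the
differences between its total letter counts, and an accepting context determines
these differences.  Hence \(\ind_d(\mathrm{MIX})=1\) for all \(d\), although
there are infinitely many classes.

For \(\mathrm{COPY}=\{ww:w\in\{a,b\}^+\}\), the context \(\blank_1\blank_2\)
accepts every pair \((u,u)\) with \(u\ne\eps\).  If \(v\ne u\) and \(|v|=|u|\),
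then \(\blank_1\blank_2uu\) accepts \((u,u)\) but not \((v,v)\).  Hence
\(\ind_2(\mathrm{COPY})=\infty\).
\end{example}

\begin{example}[Local index two, large observation]
\label{ex:two-balances}
For \(r\ge1\), let
\[
  L_r:=\bigl\{w\in\{a,b\}^*:|w|_a-|w|_b\in\{0,r!\}\bigr\}.
\]
The distribution of a tuple depends only on its total excess of \(a\) over
\(b\), and a context accepts two values of this excess.  Thus
\(\ind_d(L_r)\le2\) for all \(d\).  A homomorphism into a monoid with at most
\(r\) elements identifies \(a^{r!}\) with \(a^{2\cdot r!}\).  Both words are
accepted by \(\blank_1b^{r!}\), but only the first lies in \(L_r\).  Hence
\(\obs_1(L_r)>r\).  The size of an observation is therefore not bounded by any
function of the local indices.
\end{example}

\section{A Counting Normal Form}
\label{sec:normal-form}

In this section and the next, we fix an integer \(m\ge1\) with
\(\ind_2(L)\le m\).  A \emph{block} is a factor of \(L\) of length \(m\).  Let
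\(B\) be the set of blocks, and put \(K:=|\Sigma|^m\ge|B|\).

\subsection{Transport between two occurrences of a block}

\begin{lemma}[Transport]
\label{lem:transport}
Every block \(b\) has a factorization \(b=p_bz_bq_b\), with \(z_b\ne\eps\), such
that the words \(b\at{n}:=p_bz_b^{\,n}q_b\) \((n\in\N)\) satisfy
\[
  (b\at{i},b\at{j})\approx(b\at{i'},b\at{j'})
  \qquad\text{whenever } i+j=i'+j'.
\]
\end{lemma}

\begin{proof}
Choose \(u,v\) with \(ubv\in L\).  The context \(u\blank_1\blank_2v\) accepts all
\(m+1\) pairs \((x,y)\) with \(xy=b\), so two of them are equivalent.  They have
the form \((pz,q)\approx(p,zq)\) with \(b=pzq\) and \(z\ne\eps\).  The template
\((\blank_1z^iq,\ pz^j\blank_2)\) turns this equivalence into
\((b\at{i+1},b\at{j})\approx(b\at{i},b\at{j+1})\).  The claim follows by
transitivity.
\end{proof}

Fix these factorizations.  We call a marked occurrence of a word \(b\at{n}\) a
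\emph{\(b\)-reservoir} with \emph{content} \(n\).  By
Lemmas~\ref{lem:rules}(i) and~\ref{lem:transport}, content can be moved between
disjoint \(b\)-reservoirs of any word or tuple without changing its class.  The
two reservoirs may lie in different components.

\subsection{The counting automaton}

\begin{definition}[Counting automaton]
\label{def:automaton}
The automaton has one counter for each block.  Its states are a sink \(\bot\)
and the pairs \((\beta,u)\), where \(\beta\) is a list of distinct blocks and
\(u\) is a word of length less than \(m\).  It starts with the empty list, the
empty word, and all counters zero.  On reading a letter \(a\) in state
\((\beta,u)\), it acts as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If \(|ua|<m\), it moves to \((\beta,ua)\).
\item If \(|ua|=m\) and \(ua\notin B\), it moves to \(\bot\).
\item If \(ua\) is a block \(b\) not in \(\beta\), it increments counter \(b\)
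and moves to \((\beta',\eps)\), where \(\beta'\) is \(\beta\) with \(b\) appended.
\item If \(ua\) is a block \(b\) in \(\beta\), it increments counter \(b\) and
moves to \((\beta,p_bq_b)\).
\end{enumerate}
Write \(\delta(w)\) for the state and \(c(w)\in\N^B\) for the counter vector
reached on input \(w\).
\end{definition}

Step (iv) is well defined because \(z_b\ne\eps\).

\begin{lemma}[Normal form]
\label{lem:normal-form}
If \(\delta(w)=\bot\), then \(w\) is not a factor of \(L\).  If
\(\delta(w)=((b_1,\ldots,b_r),u)\), then \(c(w)\) has support
\(\{b_1,\ldots,b_r\}\) and
\[
  w\ \approx\ b_1\at{c_{b_1}(w)}\cdots b_r\at{c_{b_r}(w)}\,u .
\]
\end{lemma}

\begin{proof}
Induct on \(|w|\).  The claim holds for \(\eps\), and an extension of a nonfactor
is a nonfactor.  Suppose that the displayed equivalence holds for \(w\), and
append \(a\) to both sides.  In case (i) nothing more is needed.  In case (ii)
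the right side contains a nonfactor, so both sides have empty distribution.  In
case (iii) the suffix \(ua=b\at{1}\) is the new reservoir.  In case (iv), move
the content of the suffix \(b\at{1}\) to the earlier \(b\)-reservoir.  This
leaves the suffix \(b\at{0}=p_bq_b\).
\end{proof}

For MIX one can take \(m=1\).  The counters are then the letter counts, and the
normal form sorts the letters in order of first appearance.

\subsection{Reduction to finitely many contexts}

\begin{definition}[Frame]
A \emph{frame} is a context of the form
\[
  C=u_0\,(p_{b_1}\blank_1q_{b_1})\,u_1\cdots
    u_{r-1}\,(p_{b_r}\blank_rq_{b_r})\,u_r ,
\]
where \(b_1,\ldots,b_r\) are distinct blocks.  We allow \(r=0\), and put
\(B_C:=\{b_1,\ldots,b_r\}\).  The frame is \emph{short} if \(|u_i|\le(K+1)m\) for
all \(i\).  For \(n\in\N^{B_C}\), put
\[
  \zt{n}:=\bigl(z_{b_1}^{\,n_{b_1}},\ldots,z_{b_r}^{\,n_{b_r}}\bigr),
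  \qquad
  C\at{n}:=C[\zt{n}].
\]
Let \(X_C:=\{n\in\N^{B_C}:C\at{n}\in L\}\), and write \(n\sim_Cn'\) if
\(\zt{n}\approx\zt{n'}\).
\end{definition}

There are finitely many short frames.  Appending fixed powers of the words
\(z_b\) to the components is a template, so \(\sim_C\) is a congruence on
\(\N^{B_C}\).  The set \(X_C\) is a union of \(\sim_C\)-classes.  Since \(C\) has
at most \(K\) holes, there are at most \(\ind_K(L)\) classes in this union.

\begin{lemma}[Shortening a frame]
\label{lem:shortening}
Let \(C\) be a frame with \(X_C\ne\emptyset\).  There are a short frame \(C'\),
whose list of blocks contains that of \(C\) as a subsequence, and a vector
\(t\in\N^{B_{C'}}\) such that
\[
  C\at{n}\approx C'\at{n+t}\qquad\text{for all }n\in\N^{B_C}.
\]
\end{lemma}

\begin{proof}
Each \(u_i\) is a factor of \(L\), so it can be replaced by its normal form.  The
word \(C\at{n}\) now carries disjoint reservoirs, one at each hole of \(C\) and
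the others inside the normal forms.  For each block \(b\) that has a reservoir,
designate one: the reservoir at the hole of \(C\) if \(b\in B_C\), and the
leftmost otherwise.  Move the contents of all other \(b\)-reservoirs into it.
Its content becomes \(n_b+t_b\), where \(t:=\sum_ic(u_i)\).

Let \(C'\) be the frame with a hole in each designated reservoir.  Neither \(C'\)
nor \(t\) depends on \(n\).  Each word before, between or after the designated
reservoirs comes from a single normal form.  It consists of at most \(K\)
emptied reservoirs and at most one further word, each of length less than
\(m\).  Thus \(C'\) is short.
\end{proof}

\section{Cancellation and the Construction of the Observation}
\label{sec:construction}

Lemma~\ref{lem:shortening} turns a shared frame into a statement of the form
\(n+t,\,n'+t\in X_{C'}\).  We want to conclude that \(n\sim_{C'}n'\) whenever
\(n\) and \(n'\) lie in the same cell.  Residual finiteness will give
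\(n+t\sim_{C'}n'+t\).  The difficulty is to remove \(t\), since the quotient
monoid need not be cancellative and \(t\) is unbounded.

\subsection{Cancellation inside a cell}

\begin{lemma}[Walking inside a cell]
\label{lem:walk}
Let \(\sim\) be a congruence on \(\N^r\) and let \(V\) be a subspace of \(\Q^r\).
Suppose that, for every set \(J\) of coordinates, \(V\cap\Q^J\) is spanned by
vectors \(a-a'\) with \(a,a'\in\N^J\) and \(a\sim a'\).  Then there is an \(N\)
such that
\[
  n\equiv_Nn'\ \text{ and }\ n'-n\in V
  \quad\Longrightarrow\quad n\sim n'.
\]
\end{lemma}

\begin{proof}
For each \(J\), fix a basis of \(V\cap\Q^J\) consisting of such vectors
\(\mu_i=a_i-a_i'\).  It generates a subgroup of some finite index \(e_J\) in
\(V\cap\Z^J\).  Put \(\rho_J:=\sum_i(\|a_i\|_\infty+\|a_i'\|_\infty)\).  Let \(N\)
be a positive common multiple of all \(e_J\) with \(N\ge2\rho_J\) for all \(J\).

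Let \(n,n'\) satisfy the premises, and put \(J:=\supp(n'-n)\).  Since
\((n'-n)/N\in V\cap\Z^J\), we have \(n'-n=\sum_i\gamma_i\mu_i\) with integers
\(\gamma_i\).  Exchanging \(a_i\) and \(a_i'\) where necessary, assume that
\(\gamma_i\ge0\).  Start at \(n\), let \(\tau\) increase from \(0\) to \(1\), and
add \(\mu_i\) whenever \(\tau\gamma_i\) reaches a positive integer.  Perform
simultaneous additions one after another.  This walk ends at \(n'\).

Every point \(v\) of the walk is within \(\rho_J\), in the maximum norm, of the
segment from \(n\) to \(n'\).  On that segment all coordinates in \(J\) are at
least \(N\).  So the coordinates of \(v\) in \(J\) are at least \(\rho_J\), and
its other coordinates are those of \(n\).  Hence \(v-a_i'\in\N^r\), and
\[
  v=(v-a_i')+a_i'\ \sim\ (v-a_i')+a_i=v+\mu_i .
\]
The whole walk therefore stays in one class.
\end{proof}

\begin{definition}[Sparse set]
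A subspace \(V\subseteq\Q^r\) is \emph{\(d\)-sparse} if each \(V\cap\Q^J\) is
spanned by vectors with at most \(d\) nonzero coordinates.  A subset of \(\N^r\)
is \emph{\(d\)-sparse} if it is a finite union of linear sets \(Y\) for which
\(V_Y\) is \(d\)-sparse.
\end{definition}

For \(d\ge r\), every semilinear subset of \(\N^r\) is \(d\)-sparse.  Smaller
values of \(d\) are needed only for context-free languages.

\begin{proposition}[Cancellation]
\label{prop:cancellation}
Let \(C\) be a frame.  Suppose that \(\ind_d(L)<\infty\) and that \(X_C\) is
\(d\)-sparse.  Then there is an \(N\) with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all \(n,n',t\in\N^{B_C}\), if \(n\equiv_Nn'\) and
\(n+t,\,n'+t\in X_C\), then \(n\sim_Cn'\).
\item Inside each \(N\)-cell, \(X_C\) coincides with a finite union of affine
subspaces.
\end{enumerate}
\end{proposition}

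\begin{proof}
Write \(X\) and \(\sim\) for \(X_C\) and \(\sim_C\), and put \(A:=\ind_d(L)\).
Fix a finite family \(\mathcal Y\) of linear sets witnessing that \(X\) is
\(d\)-sparse.  For \(Y\in\mathcal Y\), let \(y_Y\) be its base and \(s_Y\) the sum
of its periods.

\smallskip
\noindent\emph{Step 1: there is an \(N\) such that, for every
\(Y\in\mathcal Y\) and all \(n,n'\in\N^{B_C}\),}
\begin{equation}
\label{eq:move}
  n\equiv_Nn'\ \text{ and }\ n'-n\in V_Y
  \quad\Longrightarrow\quad n\sim n'.
\end{equation}
Let \(\lambda\ne0\) be an integer combination of the periods of \(Y\) with at
most \(d\) nonzero coordinates.  Write \(\lambda=\lambda^+-\lambda^-\) for its
decomposition into positive and negative parts, and put
\[
  a_i:=i\lambda^++(A-i)\lambda^-=a_0+i\lambda\qquad(0\le i\le A).
\]
These vectors are nonnegative and supported in
\(\supp\lambda\subseteq\supp s_Y\).  For a large integer \(R\), the vector
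\(t_0:=y_Y+Rs_Y-a_0\) is therefore nonnegative, and
\[
  a_i+t_0=y_Y+Rs_Y+i\lambda\in Y\qquad(0\le i\le A).
\]
So one context accepts all \(A+1\) tuples \(\zt{a_i}\), namely \(C\) with the
components of \(\zt{t_0}\) written after its holes.  The components of these
tuples outside \(\supp\lambda\) are empty.  Deleting them, and the corresponding
holes, leaves arity at most \(d\).  By Lemma~\ref{lem:rules}(ii),(iii) and the
definition of \(A\), we get \(a_i\sim a_j\) for some \(i\ne j\).  The difference
\(a_j-a_i\) is a nonzero multiple of \(\lambda\).

Every vector of \(V_Y\) has a positive multiple that is an integer combination
of the periods.  Since \(V_Y\) is \(d\)-sparse, it satisfies the hypothesis of
Lemma~\ref{lem:walk}.  A common multiple of the resulting numbers \(N\) gives
\eqref{eq:move}.  The implication remains true when \(N\) is replaced by a
multiple.

\smallskip
\noindent\emph{Step 2: for a suitable multiple \(N\), any two points of \(X\) in
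the same \(N\)-cell are congruent.}
By \eqref{eq:move}, two points of the same \(Y\) in the same cell are congruent.
Hence \(X\) consists of finitely many classes, and \ref{f:malcev} applies.  We
also take \(N\) larger than every coordinate of every base \(y_Y\).

\smallskip
\noindent\emph{Step 3: if \(u,u'\in X\) and \(u\equiv_Nu'\), then
\(u'-u\in V_{Y'}\) for some \(Y'\in\mathcal Y\).}
Put \(\lambda:=u'-u\), and choose \(Y\in\mathcal Y\) containing \(u\).  On
\(\supp\lambda\), the coordinates of \(u\) are at least \(N\) and so exceed those
of \(y_Y\).  Thus \(\supp\lambda\subseteq\supp s_Y\).  Choose \(R\) so that
\(Rs_Y+i\lambda\ge0\) for \(0\le i\le|\mathcal Y|\).  Step~2 gives
\(u\sim u+\lambda\).  Adding \(Rs_Y+i\lambda\) to both sides shows that the points
\[
  u+Rs_Y+i\lambda\qquad(0\le i\le|\mathcal Y|)
\]
are all congruent.  The first lies in \(Y\), so all of them lie in \(X\).  Two of
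them lie in the same \(Y'\in\mathcal Y\), and therefore \(\lambda\in V_{Y'}\).

\smallskip
\noindent\emph{Step 4: conclusion.}
Under the premises of (i), we have \(n+t\equiv_Nn'+t\).  Step~3 puts \(n'-n\) in
some \(V_{Y'}\).  Implication \eqref{eq:move} does not require \(n\) or \(n'\) to
lie in \(X\), so it gives \(n\sim n'\).  For (ii), let \(Z\) be a cell containing
a point \(u\in X\).  Then
\[
  X\cap Z=Z\cap\bigcup_{Y\in\mathcal Y}(u+V_Y).
\]
The inclusion from left to right is Step~3.  The other inclusion follows from
\eqref{eq:move}, because \(X\) is a union of classes.
\end{proof}

\subsection{One observation for all arities}

\begin{proposition}[Construction of the observation]
\label{prop:construction}
Suppose that \(\ind_d(L)<\infty\) and that \(X_C\) is \(d\)-sparse for every
short frame \(C\).  Then \(L\) is observable.
\end{proposition}

\begin{proof}
Let \(N\) be a common multiple of the numbers that
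Proposition~\ref{prop:cancellation} gives for the finitely many short frames.
Reducing the counters of the counting automaton modulo \(\equiv_N\) yields a
deterministic finite automaton.  Let \(g\) be its transition morphism.  Then
\[
  g(x)=g(y)\quad\Longrightarrow\quad
  \delta(x)=\delta(y)\ \text{ and }\ c(x)\equiv_Nc(y).
\]

Let \(\vec x,\vec y\) be tuples of any arity with the same \(g\)-type and a common
accepting context \(E\).  After permuting the components of both tuples, we may
assume that the holes of \(E\) appear in increasing order.  All components are
factors of \(L\), so we may replace them by their normal forms.  The normal
forms of \(x_i\) and \(y_i\) differ only in the contents of their reservoirs.

For each block \(b\) that has a reservoir, move all content to the leftmost
\(b\)-reservoir of the tuple.  Do this in both tuples.  We obtain a single
template \(T\), with one hole between \(p_b\) and \(q_b\) for each such \(b\), such
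that
\[
  \vec x\approx T[\zt{n}],\qquad \vec y\approx T[\zt{n'}],
  \qquad\text{where}\quad
  n:=\sum_ic(x_i)\ \equiv_N\ \sum_ic(y_i)=:n'.
\]
If there are no reservoirs, we are done.  Otherwise, substituting \(T\) into
\(E\) gives a frame \(C\) with \(n,n'\in X_C\).  Lemma~\ref{lem:shortening} gives
a short frame \(C'\) and a vector \(t\) with \(n+t,\,n'+t\in X_{C'}\).  By
Proposition~\ref{prop:cancellation}(i), \(n\sim_{C'}n'\).  Deleting the empty
components indexed by \(B_{C'}\setminus B_C\) gives \(n\sim_Cn'\).  Applying \(T\)
gives \(\vec x\approx\vec y\).
\end{proof}

We now drop the standing assumption on \(\ind_2(L)\).

\begin{theorem}[Myhill--Nerode theorem for finite observation]
\label{thm:main}
For every language \(L\subseteq\Sigma^*\), the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \(L\) is observable.
\item \(\obs_f(L)<\infty\) for every \(f\).
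\item \(L\) has a finite guard of every arity.
\item \(\ind_d(L)<\infty\) for every \(d\).
\item For some integer \(m\ge1\), \(\ind_2(L)\le m\) and
\(\ind_{|\Sigma|^m}(L)<\infty\).
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (a)--(d) implies the next condition, by the definitions and
Lemma~\ref{lem:rules}(iv).  Assume (e), and put \(K=|\Sigma|^m\).  For every
frame \(C\), the set \(X_C\) is a union of at most \(\ind_K(L)\) congruence
classes, so it is semilinear by \ref{f:redei}.  It has at most \(K\)
coordinates, so it is \(K\)-sparse.  Proposition~\ref{prop:construction} with
\(d=K\) gives (a).
\end{proof}

\begin{corollary}[Stabilization of observation size]
\label{cor:stabilization}
For every language \(L\), the sequence \((\obs_f(L))_{f\ge1}\) is eventually
constant in \(\N\cup\{\infty\}\).
\end{corollary}

\begin{proof}
The sequence is nondecreasing.  If it never takes the value \(\infty\), then
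Theorem~\ref{thm:main} shows that it is bounded.
\end{proof}

\begin{theorem}[Two holes suffice for context-free languages]
\label{thm:cfl}
For a context-free language \(L\), the following are equivalent: \(L\) is
observable; \(\obs_2(L)<\infty\); \(\ind_2(L)<\infty\).
\end{theorem}

\begin{proof}
We need only show that the last condition implies the first.  By
Proposition~\ref{prop:construction}, it is enough to show that \(X_C\) is
\(2\)-sparse for every frame \(C\).  The language
\(\{a_1^{n_1}\cdots a_r^{n_r}:n\in X_C\}\) is the image of \(L\) under the
rational transduction that reads \(C\at{n}\) and writes
\(a_1^{n_1}\cdots a_r^{n_r}\).  It is therefore context-free.  By
\ref{f:stratified}, \(X_C\) is a finite union of linear sets \(Y\) such that
\(V_Y\) is spanned by vectors with at most two nonzero coordinates.

This property of a subspace survives intersection with a coordinate hyperplane
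\(\{v:v_j=0\}\).  Indeed, scale the generators that do not vanish at \(j\) so
that their \(j\)th coordinate is \(1\).  The intersection is spanned by the
pairwise differences of these generators, together with the generators that
vanish at \(j\).  All these vectors have at most two nonzero coordinates.
Repeating this for every \(j\notin J\) shows that \(V_Y\cap\Q^J\) has the same
property.  Thus \(V_Y\) is \(2\)-sparse.
\end{proof}

\begin{remark}[Ordered contexts]
\label{rem:ordered}
In \cite{KuriyamaCompression}, the holes of a context must appear in increasing
order.  Apart from the initial permutation in the proof of
Proposition~\ref{prop:construction}, which is then unnecessary, every template
used in Sections~\ref{sec:normal-form} and~\ref{sec:construction} preserves
order.  Theorems~\ref{thm:main} and~\ref{thm:cfl} and
Corollary~\ref{cor:stabilization} therefore also hold when all notions are
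defined with ordered contexts.
\end{remark}

\section{Grammars, Decision and Learning}
\label{sec:consequences}

A \emph{deterministic Parikh automaton} is a complete deterministic finite
automaton whose transitions add nonnegative vectors to a tuple of counters, with
a semilinear set attached to each state.  It accepts a word if the final counter
vector lies in the set attached to the final state
\cite{KlaedtkeRuess2003,CadilhacEtAl2011}.

\subsection{The grammar hypothesis}

\begin{corollary}[Observable languages have grammars]
\label{cor:grammar}
Let \(L\) be observable, let \(m\ge\max\{1,\ind_2(L)\}\), and put
\(K=|\Sigma|^m\).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(L\) is accepted by a deterministic Parikh automaton with at most \(K\)
counters, and \(L\) is a \(K\)-MCFL.
\item \(L\) is a finite union of languages \(\{w\in R:c(w)\in H\}\), where \(R\)
is regular and \(H\) is an affine subspace of \(\Q^B\).
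\end{enumerate}
Consequently, if \(h\colon\Sigma^*\to M\) is a finite observation and
\(f\ge\max\{2,|\Sigma|^{|M|^2}\}\), then \(\Cmcf{f}{h}\) is the class of
\emph{all} \((f,h)\)-tuple-substitutable languages.
\end{corollary}

\begin{proof}
A state \(s=((b_1,\ldots,b_r),u)\) of the counting automaton determines the frame
\[
  C_s:=(p_{b_1}\blank_1q_{b_1})\cdots(p_{b_r}\blank_rq_{b_r})\,u .
\]
By Lemma~\ref{lem:normal-form},
\begin{equation}
\label{eq:membership}
  w\in L\quad\Longleftrightarrow\quad
  \delta(w)\ne\bot\ \text{ and }\ c(w)\in X_{C_{\delta(w)}}.
\end{equation}
Each \(X_{C_s}\) is semilinear, as in the proof of Theorem~\ref{thm:main}.  This
gives the Parikh automaton.

Now let a transducer simulate the automaton, writing a letter \(a_b\) at each
increment of counter \(b\).  If the input ends in a state \(s\ne\bot\), it then
writes any word from a fixed regular language over the letters \(\bar a_b\) with
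Parikh image \(X_{C_s}\).  The inverse image of \(O_K\) under this transduction
is \(L\), which is thus a \(K\)-MCFL by \ref{f:mcfl}.

Fixing \(\delta(w)\) and the cell of \(c(w)\) is a regular condition on \(w\).  So
(ii) follows from \eqref{eq:membership} and
Proposition~\ref{prop:cancellation}(ii).

Finally, let \(L\) be \((f,h)\)-tuple-substitutable with \(f\) as stated.  By
Lemma~\ref{lem:rules}(iv), condition (e) of Theorem~\ref{thm:main} holds with
\(m=|M|^2\).  Part (i) shows that \(L\) is an \(f\)-MCFL.
\end{proof}

\subsection{Deciding observability}

\begin{corollary}[Decidability]
\label{cor:decidable}
It is decidable whether a given deterministic Parikh automaton accepts an
observable language.
\end{corollary}

\begin{proof}
We show how to decide, for a given \(d\), whether \(\ind_d(L)\) is finite, and
how to compute an upper bound if it is.  By Theorem~\ref{thm:main}, it then
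suffices to do this for \(d=2\), obtaining a bound \(m\ge1\), and for
\(d=|\Sigma|^m\).

The \emph{profile} of a word lists, for every state, the state reached from it
on that word and the counter vector accumulated.  We encode profiles as vectors
of natural numbers.  The set of all profiles is effectively semilinear, by
Parikh's theorem \cite{Parikh1966} applied to the product automaton that runs
from all states at once.  Acceptance of a word, and the profile of a
concatenation, are definable from profiles in Presburger arithmetic.

Describe a tuple by the profiles of its components.  Describe a context by its
hole order and the profiles of its \(d+1\) terminal factors.  Then ``\(E\)
accepts \(\vec x\)'' is a Presburger relation between descriptions, and hence so
is \(\vec x\approx\vec y\).  Relate each context description to the
lexicographically least tuple description in each class that it accepts.  This
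relation is effectively semilinear \cite{GinsburgSpanier1966}, and \(\ind_d(L)\)
is the supremum of the sizes of its fibres over context descriptions.

Write the relation as a union of \(l\) linear sets \(Y\).  If the projection to
the context coordinates is injective on each \(V_Y\), then every fibre has at
most \(l\) elements.  Otherwise some nonzero integer combination of the periods
of some \(Y\) projects to zero.  That set \(Y\) contains arbitrarily long
arithmetic progressions with this difference, so the fibres are unbounded.
\end{proof}

\subsection{Learning from a bound on the local index}

The learners of \cite{KuriyamaValue} need an observation or a bound on its size.
For \(m,A\ge1\), let \(\mathcal I(m,A)\) be the class of all
\(L\subseteq\Sigma^*\) with \(\ind_2(L)\le m\) and \(\ind_{|\Sigma|^m}(L)\le A\).
By Example~\ref{ex:two-balances}, observation size is unbounded already on
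\(\mathcal I(2,2)\) over two letters.

A family of languages has \emph{finite elasticity} if there are no infinite
sequences of words \(w_0,w_1,\ldots\) and of members \(P_1,P_2,\ldots\) with
\(w_0,\ldots,w_{i-1}\in P_i\) and \(w_i\notin P_i\) for all \(i\ge1\).  If a
uniformly decidable family has finite elasticity, then for each \(n\) the unions
of at most \(n\) of its members are identifiable in the limit from positive
data, with decision procedures as hypotheses \cite{Wright1989,MotokiEtAl1991}.

\begin{corollary}[Identification without an observation]
\label{cor:learning}
For all \(m,A\ge1\), the class \(\mathcal I(m,A)\) is identifiable in the limit
from positive data.
\end{corollary}

\begin{proof}
A counting automaton is determined by a subset \(B\subseteq\Sigma^m\) and a
factorization of each of its words, so there are finitely many.  Choose such an
automaton, a state \(s\ne\bot\), and a finite nonempty set
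\(G\subseteq\N^{B_{C_s}}\).  Let \([G]\) be the class containing \(G\) in the
congruence generated by \(G\times G\).  Call the language
\(\{w:\delta(w)=s,\ c(w)\in[G]\}\) \emph{basic}.  The basic languages are
uniformly decidable by \ref{f:malcev}.

They also have finite elasticity.  Given sequences \((w_i)\) and \((P_i)\) as
above, infinitely many \(P_i\) use the same automaton and the same state \(s\).
Every \(w_j\) then leads to \(s\) in that automaton.  Let \(\theta_i\) be the
least congruence identifying \(c(w_0),\ldots,c(w_{i-1})\).  For each of these
infinitely many \(i\), it is contained in the congruence defining \(P_i\), so it
does not identify \(c(w_i)\) with \(c(w_0)\).  Thus
\(\theta_i\subsetneq\theta_{i+1}\) infinitely often, contrary to \ref{f:redei}.

Every class \(\xi\) of a congruence \(\sim\) has the form \([G]\).  Indeed, the
congruence generated by \(\xi\times\xi\) is contained in \(\sim\), and by
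\ref{f:redei} it is generated by \(G\times G\) for some finite nonempty
\(G\subseteq\xi\).  By \eqref{eq:membership}, each language in
\(\mathcal I(m,A)\) is therefore a union of basic languages, at most \(A\) for
each state of its automaton.  The number of states is bounded in terms of
\(\Sigma\) and \(m\), so the cited theorem applies.  The empty target is handled
by conjecturing \(\emptyset\) until an example appears.
\end{proof}

We make no claim about the efficiency of this learner.

\section{Obstructions at Bounded Arity}
\label{sec:obstructions}

\subsection{An exponential arity is necessary}

Let \(\ell\ge4\) and \(d:=2^{\ell-1}\).  Over the alphabet \(\{0,1,2,\#\}\), let
\(v_1,\ldots,v_d\) be the words of length \(\ell\) that consist of the letter
\(2\) followed by binary digits.  For a set \(S\) of positive integers, put
\[
  w_n:=\#v_1^n\#v_2^n\#\cdots\#v_d^n\#,
  \qquad
  W_S:=\{w_n:n\in S\}.
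\]

\begin{theorem}[Exponential lower bound on the deciding arity]
\label{thm:exponential}
For every \(S\),
\[
  \obs_2(W_S)\le12\ell,\qquad
  \ind_2(W_S)\le144\ell,\qquad
  \obs_f(W_S)<\infty\ \text{ for all }f<2^{\ell-2}.
\]
If \(S\) is not ultimately periodic, then \(\ind_d(W_S)=\infty\).  Thus, over four
letters, the arity \(|\Sigma|^m\) in Theorem~\ref{thm:main}(e) cannot be replaced
by \(2^{o(m)}\).
\end{theorem}

\begin{proof}
Consider the partial automaton for \(\#v_1^*\#\cdots\#v_d^*\#\) that consists of a
path of \(d+1\) edges labelled \(\#\), with a cycle labelled \(v_i\) at the
\(i\)th inner vertex.  It is deterministic in both directions.  The state reached
by a prefix is determined by its number of \(\#\)'s and its length modulo
\(\ell\).

Call a word \emph{anchored} if it contains some \(v_i\).  An anchored word labels
at most one path.  For \(n\ge1\), every factor of \(w_n\) of length at least
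\(2\ell\) is anchored.  A factor with two \(\#\)'s contains some \(\#v_i^n\#\), so
it determines both \(n\) and its own position in \(w_n\).

For \(\tau\ge1\), let \(h_\tau(x)\) consist of the \(\equiv_{2\ell}\)-class of
\(|x|\) and the number \(\min\{|x|_\#,\tau\}\).  This is a homomorphism into a
monoid with \(4\ell(\tau+1)\) elements.  Let \(\vec x,\vec y\) have arity
\(f<d/2\) and the same \(h_\tau\)-type, and suppose that
\[
  E[\vec x]=w_n,\qquad E[\vec y]=w_{n'},\qquad F[\vec x]=w_r
  \qquad(n,n',r\in S).
\]
We claim that
\begin{equation}
\label{eq:claim}
  \text{if }|x_i|_\#=|y_i|_\#\text{ for all }i,\text{ then }F[\vec y]\in W_S.
\end{equation}

Under this premise, the occurrences of \(x_i\) in \(E[\vec x]\) and of \(y_i\) in
\(E[\vec y]\) run between the same two states.  Suppose that \(x_i\) is not
anchored.  Then \(|y_i|=|x_i|<2\ell\).  If \(x_i\) has no \(\#\), its start state
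and length determine it.  Otherwise it has exactly one \(\#\), with fewer than
\(\ell\) letters on each side, and it labels the unique shortest path between its
endpoints.  In both cases \(x_i=y_i\).

Hence every component with \(x_i\ne y_i\) is anchored, and it follows the same
path in \(F[\vec x]\) as in \(E[\vec x]\).  So \(F[\vec y]\) labels an accepting
path.  Moreover, replacing \(\vec x\) by \(\vec y\) changes the number of
traversals of each edge by the same amount in \(F\) as in \(E\).  Therefore
\(F[\vec y]=w_{r+n'-n}\).

If \(n=n'\), this word is \(w_r\).  If \(n\ne n'\), none of the \(f+1\) terminal
factors of \(E\) contains two \(\#\)'s.  Then \(\vec x\) contains at least
\(d-f>f\) of them, so some component contains two.  This forces \(r=n\), and
\(F[\vec y]=w_{n'}\).  This proves \eqref{eq:claim}.

For \(\tau=d+1\), the premise of \eqref{eq:claim} always holds.  By symmetry
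between \(\vec x\) and \(\vec y\), we get \(\obs_f(W_S)<\infty\) for \(f<d/2\).

Now take \(\tau=2\) and arity at most two.  If every component of \(\vec x\)
contains two \(\#\)'s, then \(F=E\), and \(F[\vec y]\in W_S\).  Otherwise \(h_2\)
gives \(|x_i|_\#=|y_i|_\#\) for one component.  The same then holds for the other
component, if there is one, because every \(w_n\) has \(d+1\) occurrences of
\(\#\).  So \eqref{eq:claim} applies, and \(\obs_2(W_S)\le12\ell\).

An accepting context determines \(|x_1|+|x_2|\) modulo \(\ell\).  For each of the
\(12\ell\) values of \(h_2(x_1)\), it therefore allows at most \(12\) values of
\(h_2(x_2)\).  Hence \(\ind_2(W_S)\le144\ell\).

Finally, the context \(\#\blank_1\#\cdots\#\blank_d\#\) accepts
\((v_1^n,\ldots,v_d^n)\) for every \(n\in S\).  If the tuples for some \(n<n'\)
are equivalent, then \(n+t\in S\Leftrightarrow n'+t\in S\) for all \(t\ge0\), and
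\(S\) is ultimately periodic.  A set that is not ultimately periodic is infinite,
so in that case the context accepts infinitely many classes.
\end{proof}

Since \(S\) is arbitrary, for each fixed \(f\) there are uncountably many
languages with \(\obs_f<\infty\).  So the conclusion of
Corollary~\ref{cor:grammar} does not follow from a finite observation at any one
fixed arity.

\subsection{Fan-out two}

For \(d\ge2\), consider the following languages, in which all the indexed letters
are distinct and all \(n_i\) range over the positive integers:
\begin{align*}
  P_d&:=\{a_1^{n_1}\cdots a_d^{n_d}\;
          b_{d-1}^{\,n_{d-1}+n_d}\cdots b_1^{\,n_1+n_2}\},\\
  Q_d&:=\{a_1^{n_1}c_1^{n_1}\cdots a_d^{n_d}c_d^{n_d}\},\\
  Q_d'&:=\{a_1^{n_1}a_2^{n_1}\cdots a_{2e-1}^{n_e}a_{2e}^{n_e}\;
          c_e^{n_e}\cdots c_1^{n_1}\}\qquad(d=2e).
\end{align*}

\begin{theorem}[No constant arity suffices at fan-out two]
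\label{thm:fanout-two}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The language \(P_d\cup Q_d\) is a \(2\)-MCFL with \(\obs_{d-1}<\infty\) and
\(\ind_d=\infty\).  For \(d=2\) it is context-free.
\item If \(d>4f\) is even, then \(P_d\cup Q_d'\) is a \(2\)-MCFL that has finite
guards of all arities up to \(f\), but has \(\obs_1=\infty\).
\end{enumerate}
\end{theorem}

\begin{proof}
The languages \(Q_d\) and \(P_2\) are context-free.  The language \(P_d\) arises
by nested substitution for a marker \(\diamond\) in the \(2\)-MCFLs
\(\{a_i^n\diamond b_i^nb_{i-1}^n:n\ge1\}\), where \(b_0=b_d=\eps\) and the last
marker is erased.  Likewise, \(Q_d'\) arises from the \(2\)-MCFLs
\(\{a_{2j-1}^na_{2j}^n\diamond c_j^n:n\ge1\}\).  By \ref{f:mcfl}, both unions are
\(2\)-MCFLs.

Each of the three languages is cut out of a regular language, which fixes the
order of the letters, by linear equations on the letter counts.  Let \(h\)
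recognize these regular languages and also record the set of letters of a word.
Each of the three languages is then \((f,h)\)-tuple-substitutable for all \(f\),
as in \cite[Section~3]{KuriyamaValue}: the type controls the regular condition,
and a shared context shows that the substitution preserves the equations.  Also,
tuples with the same type and the same total letter counts are equivalent with
respect to either union.

Fix one of the two unions.  Let \(\mathcal F\) be the set of tuples of a given
type accepted by a given context.  The filled words all use the same letters, so
they lie in the same part of the union.  Hence the tuples in \(\mathcal F\) have
the same distribution with respect to that part.

If the tuples contain some \(b_i\) or \(c_i\), their distribution with respect to
the other part is empty, so they are equivalent.  Otherwise the context fixes the
number of each \(b_i\) and \(c_i\).  In \(Q_d\) and \(Q_d'\), this fixes the letter
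counts of the tuple.  In \(P_d\), it fixes the counts of \(a_1,\ldots,a_d\) up to
a multiple of \(\lambda:=(1,-1,1,-1,\ldots)\), and it fixes them completely if
some \(a_i\) is absent from the tuples.  So all tuples in \(\mathcal F\) are
equivalent, except possibly in one case: the part is \(P_d\), and the tuples use
exactly the letters \(a_1,\ldots,a_d\).

\smallskip
(i) In the exceptional case at arity less than \(d\), some component contains two
different letters \(a_i\) and no \(c_j\).  It is not a factor of \(Q_d\).  The
\(Q_d\)-distributions are thus empty, and the tuples are equivalent.  Hence
\(\obs_{d-1}<\infty\).

The context \(\blank_1\cdots\blank_d\,b_{d-1}^n\cdots b_1^n\) accepts the tuples
\((a_1^j,a_2^{n-j},a_3^j,\ldots)\) for \(0<j<n\).  These are separated from one
another by the contexts
\(\blank_1c_1^j\blank_2c_2^{n-j}\blank_3c_3^j\cdots\).  Hence
\(\ind_d=\infty\).

\smallskip
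(ii) In the exceptional case at arity at most \(f\), every component is a factor
of \(a_1^+\cdots a_d^+\).  At most \(2f\) letters occur first or last in a
component, and the type determines which.  Since \(e>2f\), some pair
\(a_{2j-1},a_{2j}\) avoids them.  Whenever the tuple occurs in a word of
\(Q_d'\), it contains all occurrences of these two letters in that word.  So a
tuple in \(\mathcal F\) with nonempty \(Q_d'\)-distribution contains the two
letters equally often.  This fixes the multiple of \(\lambda\), and all such
tuples are equivalent.  The tuples in \(\mathcal F\) with empty
\(Q_d'\)-distribution are also equivalent to one another.  Thus the \(h\)-type,
together with one bit saying whether the \(Q_d'\)-distribution is empty, is a
finite guard.

Now let \(g\) be any finite observation, and choose \(N\ge1\) such that every
\(g(a_i^N)\) is idempotent.  The words
\[
  x=a_1^{2N}a_2^{2N}\cdots a_d^{2N},
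  \qquad
  y=a_1^{3N}a_2^{N}\cdots a_{d-1}^{3N}a_d^{N}
\]
have the same \(g\)-value.  Both are accepted by
\(\blank_1b_{d-1}^{4N}\cdots b_1^{4N}\), but only \(x\) is accepted by
\(\blank_1c_e^{2N}\cdots c_1^{2N}\).  Hence \(\obs_1=\infty\).
\end{proof}

Part (i) shows that Theorem~\ref{thm:cfl} extends neither to arity one nor to
fan-out two.  Part (ii) shows that Theorem~\ref{thm:main} has no arity-by-arity
version.  At any fixed arity, finite guards apply to strictly more languages than
finite monoids do, even among the \(2\)-MCFLs.

\section{Comparison with Earlier Work}
\label{sec:comparison}

\subsection{Relation to the theory of finite observation}

Tuple substitutability relative to an observation, and the parameter \(\obs_f\),
are due to Kuriyama \cite{KuriyamaValue}.  His general source of nonregular
examples is the intersection of a regular language with a balance condition in an
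abelian group.  Corollary~\ref{cor:grammar}(ii) is a partial converse.  Every
observable language is a finite union of regular languages restricted by linear
equations, provided that the quantities in the equations may be counted by a
finite automaton.  Not every such union is observable, as
Theorem~\ref{thm:fanout-two} shows.

In \cite{KuriyamaCompression}, the distribution classes of arity \(d\) are the
vertices of a graph \(\Omega_d(L)\), with an edge between two classes that share
a context.  Proposition~2.6 of that paper bounds observation size from below by
\(\chi(\Omega_d(L))^{1/d}\), and the excess of observation size over chromatic
number at arity one is called the price of compositionality.  A finite proper
colouring of \(\Omega_d(L)\) is a finite guard.  Theorem~\ref{thm:main} and
Remark~\ref{rem:ordered} therefore give the qualitative converse of that
proposition: if all the graphs \(\Omega_d(L)\) have finite chromatic number, then
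one finite monoid separates the conflicts in all of them.  Finite clique numbers
are already enough, since the classes accepted by one context form a clique.

The same paper constructs regular languages whose observation sizes increase
strictly over any prescribed finite initial range of arities.
Corollary~\ref{cor:stabilization} shows that no language over a finite alphabet
continues such an increase forever.  That paper also proves stabilization at
arity two for regular languages with completely regular syntactic monoid, with
value \([G:Z(G)]\) for the word problem of a finite group \(G\).  The connection
between two holes and commutation, on which Lemma~\ref{lem:transport} rests, is
already visible there.  Theorem~\ref{thm:cfl} is a different kind of statement.
It covers all context-free languages and preserves the finiteness of observation
size, but not its value.

\subsection{Relation to syntactic concept lattices and commutative algebra}

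Clark's syntactic concept lattice and Wurm's extension of it to tuples organize
the same distributions \cite{Clark2015,Wurm2016}.  Finiteness of the whole
lattice at a finite arity characterizes the regular languages.  The local index
bounds only the classes lying under a single context, and this is why nonregular
counting languages can satisfy our condition.

The normal form of Section~\ref{sec:normal-form} uses the idea, familiar from
Parikh's theorem \cite{Parikh1966}, of removing a loop while keeping a place at
which it can be reinserted.  It is also in the spirit of the bounded normal forms
that Restivo and Reutenauer derived from the permutation property
\cite{RestivoReutenauer1984}.  Lemma~\ref{lem:walk} is a version of the standard
fact that lattice moves connect points far from the boundary of the orthant; see
\cite{DiaconisEtAl1998}.  Cells are the usual tool for separating semilinear sets
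by recognizable ones \cite{ChoffrutGrigorieff2006}.  What is new here is that the
local index supplies both the relations that give the normal form and the
relations that give cancellation.

\section{Conclusion}
\label{sec:conclusion}

A language has one finite observation for all arities exactly when, at each
arity, its contexts accept boundedly many distribution classes.  When all
arities are considered together, requiring the side information to be a monoid
homomorphism may enlarge it, but it excludes no language.  Requiring the same
homomorphism at every arity excludes none either, and neither does requiring the
language to have a multiple context-free grammar.

At a fixed arity these requirements do exclude languages.  The arity beyond which
they cease to matter is exponential in the local index at arity two in general,
and it is two for context-free languages.  Our method needs two holes, so it
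leaves one case open: we do not know whether every context-free language with
\(\ind_1(L)<\infty\) has \(\obs_1(L)<\infty\).

\end{document}
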